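# The Courant Number Dependence of Circulant and Skew-circulant Preconditioners for Multilevel Skew-Hermitian Type Toeplitz Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Implicit centered difference schemes for advection with constant velocity in $d\ge2$ dimensions lead to Kronecker sums of nearly Toeplitz matrices. We determine how the worst-case number of GMRES iterations with a circulant or skew-circulant preconditioner grows with the Courant number $\alpha$ on sufficiently fine grids. For the two-dimensional model problem of Chan and Jin it grows, up to a factor $\log\alpha$, like $\alpha^\gamma$ with
$$\gamma=\frac{\pi}{4(\pi-\arctan\frac12)}=0.2932\ldots .$$
With unequal speeds, or for $d\ge3$, the exponent jumps to $\pi/(4(\pi-\arctan2))=0.3860\ldots$. For general real skew-symmetric stencils, under nondegeneracy and stability conditions, the exponent is bounded by angles computed from the boundary rows. We give a two-level Toeplitz matrix of skew-Hermitian type for which preconditioning raises the count from $O(\alpha)$ to at least $\exp(c\alpha^{1/3})$. Finally, for $d=2$, a nondegenerate stencil and energy stable boundary rows, a preconditioner made of two semicirculant solves needs only $O(\log^2\alpha)$ iterations.

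**Abbreviated Title.** Circulant Preconditioners and the Courant Number

## §1 Introduction.

Consider a real banded Toeplitz matrix $H_n=(a_{k-j})_{j,k=1}^n$ with $a_{-k}=-a_k$ and $a_k=0$ for $|k|>m$. Let $D_n$ be obtained from $H_n$ by adding fixed real $m$-by-$m$ matrices, called the *closure*, to its leading and trailing corners. Our systems are $Ax=b$, of order $N=n^d$, with
$$A=I+\alpha\sum_{l=1}^d v_lD_n^{(l)},\qquad v_l>0. \tag{1}$$
Here $X^{(l)}$ is the Kronecker product with $X$ in the $l$-th place and identities elsewhere. One such system is solved in each implicit time step for the advection equation. The parameter $\alpha$ is the Courant number, and the purpose of an implicit scheme is to allow it to be large.

Let $W_n$ be the circulant or the skew-circulant matrix with the same central diagonals as $H_n$. The preconditioner and the preconditioned matrix are
$$M=I+\alpha\sum_{l=1}^d v_lW_n^{(l)},\qquad P=M^{-1}A .$$
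Let $K_n(\alpha,\varepsilon)$ be the least $k$ such that for every $r\in\mathbb C^N$ there is a polynomial $p$ of degree at most $k$ with $p(0)=1$ and $\|p(P)r\|\le\varepsilon\|r\|$. This is the worst-case GMRES count in exact arithmetic. A lower bound for $K_n$ also bounds the number of products with $P$ in the conjugate gradient squared method (CGS).

Circulant preconditioning goes back to Strang [16]. It was applied to hyperbolic equations by Holmgren and Otto [8] and by Chan and Jin [2]. For $d=1$, Chan and Jin proved superlinear convergence for Toeplitz matrices of skew-Hermitian type. For $d=2$ they reported experiments in which the counts hardly depend on $n$ but increase with $\alpha$. The one-level clustering argument is unavailable for multilevel matrices, see Serra Capizzano and Tyrtyshnikov [14]. Spectra for the three-point scheme in two dimensions were analyzed in [7, 9, 12], mainly for semicirculant and semi-Toeplitz preconditioners, whose behavior depends on the grid ratio. For the positive definite systems from second-order hyperbolic equations, Jin and Chan [10] bounded the condition number by $O(\alpha)$. We know of no earlier result giving the order of growth of $K_n$ in $\alpha$ for (1).

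For the scheme of [2] we prove that
$$c\,\alpha^{\gamma}\log(1/\varepsilon)\le K_n(\alpha,\varepsilon)\le C\,\alpha^{\gamma}\log(\alpha/\varepsilon), \tag{2}$$
with the exponents in the abstract. The upper bound holds for $n\ge C\alpha$, and the lower bound for all sufficiently large $n$, depending on $\alpha$ and $\varepsilon$. We always understand (2) in this sense. The two sides have the same order when $\varepsilon\le1/\alpha$.

In §2 we show that waves of zero group velocity produce eigenvalues of size up to $\sqrt\alpha$, in sectors determined by the closure. In §3 we derive upper and lower bounds from these sectors. The passage from a set in the plane to an iteration count is classical, see [4], and the role of an angular gap in the spectrum is studied in [3]. In §4 we remove the power of $\alpha$ for $d=2$ by a different preconditioner. In §5 we treat a pure Toeplitz example and the problem of [2].

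Throughout, $d\ge2$, $0<\varepsilon\le\frac12$, $\alpha\ge\alpha_0$, and norms are Euclidean. The positive constants $c$, $C$, $\alpha_0$ depend only on the stencil, the closure, $d$ and the $v_l$. All results hold for both choices of $W_n$.

## §2 Spectrum at a Face of the Grid.

The generating function of $H_n$ is $ig(\theta)$, where $g(\theta)=2\sum_{k>0}a_k\sin k\theta$. Let $(Hu)_j=\sum_k a_ku_{j+k}$ on $\ell^2(\mathbb Z)$. Both $H$ and $-H$ have spectrum $J=i[-\max g,\max g]$.

Extend $u\in\mathbb C^n$ by $u_{j+n}=\omega u_j$, with $\omega=1$ in the circulant case and $\omega=-1$ in the skew-circulant case. Then $W_n$ acts by the same formula as $H$. On both spaces put $\Gamma u=(u_{1-m},\dots,u_m)^T$. For $n\ge4m$,
$$D_n=W_n+\Gamma^*B\Gamma,$$
where $B$ is a real matrix of order $2m$ independent of $n$ and $\omega$. Its diagonal blocks are the closure, and $B_{jk}=-a_{k-j}$ when exactly one of $j,k$ is positive.

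With $e(\theta)=(e^{ij\theta})_{j=1-m}^m$, define for $\xi\notin J$
$$G(\xi)=\Gamma(\xi+H)^{-1}\Gamma^*=\frac1{2\pi}\int_0^{2\pi}\frac{e(\theta)e(\theta)^*}{\xi+ig(\theta)}\,d\theta . \tag{3}$$
Let $\Lambda(\xi)$ be the set of eigenvalues of $I+G(\xi)B$. In §2 and §3 we assume the following nondegeneracy condition.

**(N)** At the zeros $\theta_j$ of $g'$ we have $g''(\theta_j)\neq0$, the values $g(\theta_j)$ are distinct, and $b_j=e(\theta_j)^*Be(\theta_j)\ne0$.

Put $\xi_j=-ig(\theta_j)$, $h_j=ig''(\theta_j)/2$ and, with the principal square root,
$$\zeta_j(\xi)=\frac{b_j}{2h_j\sqrt{(\xi-\xi_j)/h_j}} . \tag{4}$$
The function $\zeta_j$ maps the right half-plane conformally onto the interior of a closed sector $Q_j$ of opening $\pi/2$. The arguments of the points of $Q_j$ fill
$$[\arg b_j,\ \arg b_j+\tfrac\pi2]\ \text{ if } g''(\theta_j)<0,\qquad [\arg b_j-\tfrac\pi2,\ \arg b_j]\ \text{ if } g''(\theta_j)>0 . \tag{5}$$
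The points $\theta_j$ and $-\theta_j$ give complex conjugate sectors. Two angles will determine our bounds:

I. $\beta\in[\pi/4,\pi]$, the least angle such that all $Q_j$ lie in $\{|\arg\lambda|\le\beta\}$;

II. $\Psi\in[0,3\pi/2]$, the largest opening of a gap between the $Q_j$, with $\Psi=0$ if they cover the plane.

**Lemma 1.** *For every small $\delta>0$ there is an $L\ge1$ such that the following hold for $\xi\notin J$.*

(a) *If $|\xi-\xi_j|\ge\delta$ for all $j$, then $\|I+G(\xi)B\|\le L$.*

(b) *If $|\xi-\xi_j|\le\delta$, then one eigenvalue $\lambda_j(\xi)\in\Lambda(\xi)$ is holomorphic in $\xi$ and satisfies $|\lambda_j(\xi)-\zeta_j(\xi)|\le L$. The others have modulus at most $L$.*

(c) *For each $\eta>0$, the matrix $(I+G(\xi)B-\lambda)^{-1}$ is bounded uniformly over all $\xi,\lambda$ with $\operatorname{dist}(\lambda,\Lambda(\xi))\ge\eta$.*

**Proof.** The matrix $G(\xi)$ is bounded for large $|\xi|$, so let $\xi$ be bounded. By continuity we may estimate (3) for $\operatorname{Re}\xi\ne0$. Split the integral by a smooth partition of unity. On a piece where $g'\neq0$, the substitution $y=g(\theta)$ gives the Cauchy integral of a smooth compactly supported density, which is bounded.

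Near $\theta_j$ choose a coordinate $s$ with $ig(\theta)=ig(\theta_j)+h_js^2$ and $ds/d\theta=1$ at $\theta_j$. With $z=\xi-\xi_j$, that piece is
$$\int_{\mathbb R}\frac{f(s)\,ds}{z+h_js^2}=\frac{\pi f(0)}{h_j\sqrt{z/h_j}}+\int_0^\infty\frac{f(\sqrt y)+f(-\sqrt y)-2f(0)}{2\sqrt y}\,\frac{dy}{z+h_jy},$$
where $f$ is smooth, has compact support, and $2\pi f(0)=e(\theta_j)e(\theta_j)^*$. The last density is Hölder continuous, vanishes at $0$ and is $O(y^{-1/2})$ at infinity. Its Cauchy integral is therefore bounded. This proves (a). Since the $\xi_j$ are distinct, it also shows that near $\xi_j$
$$I+G(\xi)B=\zeta_j(\xi)\Pi+O(1),\qquad \Pi=e(\theta_j)e(\theta_j)^*B/b_j .$$

The matrix $\Pi$ is a projection of rank one, and $|\zeta_j|$ is large if $\delta$ is small. Dividing by $\zeta_j$, we see that $I+GB$ has a holomorphic spectral projection $\Pi'=\Pi+O(|\zeta_j|^{-1})$. Hence
$$\lambda_j=\operatorname{tr}\big((I+GB)\Pi'\big)=\zeta_j+O(1),\qquad (I+GB)(I-\Pi')=O(1).$$
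This is (b). A bounded matrix of fixed order has a bounded resolvent at distance $\eta$ from its spectrum. Applying this to $I+GB$ in case (a), and to its restriction to the range of $I-\Pi'$ in case (b), gives (c). $\square$

To control the edges and corners of the grid, we use the fact that the whole pencil $\lambda M-A$ consists of Kronecker sums. For $\lambda\neq1$ put
$$D(\lambda)=W_n+\frac{\Gamma^*B\Gamma}{1-\lambda},\qquad A(\lambda)=I+\alpha\sum_lv_lD(\lambda)^{(l)} .$$
Then
$$\lambda-P=(\lambda-1)M^{-1}A(\lambda),\qquad \|M\|\le C\alpha,\qquad\|M^{-1}\|\le1. \tag{6}$$

**Lemma 2.** *For each $\eta>0$ there is a $C$ with the following property. If $n\ge C\alpha$, $\operatorname{dist}(\xi,J)\ge\eta/\alpha$ and $\operatorname{dist}(\lambda,\Lambda(\xi)\cup\{1\})\ge\eta$, then*
$$\|D(\lambda)\|\le C,\qquad \|(\xi+D(\lambda))^{-1}\|\le C\alpha^2 .$$

**Proof.** The first bound is immediate. Let $R=(\xi+W_n)^{-1}$, so that $\|R\|\le\alpha/\eta$. The matrix $G_n(\xi)=\Gamma R\Gamma^*$ is the Riemann sum for (3) at the $n$ points with $e^{in\theta}=\omega$. Since $g$ has finitely many intervals of monotonicity, the integrand has total variation at most $C/\operatorname{dist}(\xi,J)$. Thus $\|G_n(\xi)-G(\xi)\|\le C\alpha/n$.

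By Lemma 1(c), the matrix $I+G_n(\xi)B-\lambda$ has a bounded inverse when $n/\alpha$ is large. The result follows from Woodbury's formula
$$(\xi+D(\lambda))^{-1}=R-R\Gamma^*B\,(I+G_n(\xi)B-\lambda)^{-1}\Gamma R .\qquad\square$$

## §3 Convergence Rate.

For a compact set $E$, let $u_E$ be the Green function of the unbounded component of its complement, with pole at infinity, extended by zero. We begin with the upper bound.

**Lemma 3.** *Fix $0<\varphi<\pi$ and $x_0,\eta>0$, and let*
$$U=\{|\arg(\lambda+x_0)|>\varphi\}\ \cup\ \{\operatorname{dist}(\lambda,(-\infty,0])<\eta\}.$$
*Suppose that $\|(\lambda-P)^{-1}\|\le\alpha^{C}$ for $\lambda\in U$ and for $|\lambda|\ge R=C\sqrt\alpha$. Then*
$$K_n(\alpha,\varepsilon)\le C'\alpha^{\pi/(4(\pi-\varphi))}\log(\alpha/\varepsilon),$$
*where $C'$ depends only on $\varphi,x_0,\eta,C$.*

**Proof.** For large $\alpha$, the set $E=\{|\lambda|\le R\}\setminus U$ is connected and has connected complement. Put $\kappa=\pi/(2(\pi-\varphi))$. On the circle $|\lambda+x_0|=4R$ we have $u_E(\lambda)\ge\log(|\lambda|/R)\ge1$. The maximum principle gives
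$$u_E(\lambda)\ge(4R)^{-\kappa}\operatorname{Re}\big[(-\lambda-x_0)^\kappa\big]$$
in the part of the sector $|\arg(\lambda+x_0)|>\varphi$ inside this circle, because the right side vanishes on the edges of the sector. Use this at a fixed point of the sector, and apply Harnack's inequality in the fixed domain $U$. We obtain $u_E(0)\ge c\alpha^{-\kappa/2}$.

Let $w=\Phi(\lambda)$ map the complement of $E$ conformally onto $|w|>1$, fixing infinity, and let $F_k$ be the $k$-th Faber polynomial. The area theorem [13, Chapter 3] gives
$$F_k=w^k+\sum_{l\ge1}f_lw^{-l},\qquad\sum_l l|f_l|^2\le k.$$
By the Cauchy–Schwarz inequality, $|F_k-w^k|\le k$ for $|w|\ge1+1/k$. Hence $|F_k|\le k+3$ on $E$, and $|F_k(0)|\ge e^{ku_E(0)}-k$ if $ku_E(0)\ge1$.

Take $p=F_k/F_k(0)$. Cauchy's formula on $\partial E$ yields
$$\|p(P)\|\le \frac{\alpha^{C+1}(k+3)}{e^{ku_E(0)}-k}.$$
This is at most $\varepsilon$ when $k$ is a large multiple of $\alpha^{\kappa/2}\log(\alpha/\varepsilon)$. $\square$

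Let $\Sigma$ be the closure of the union of the sets $\Lambda(\xi)$, $\operatorname{Re}\xi>0$. It contains $1$. Our stability condition is:

**(S)** $\beta<\pi$, and $\Sigma$ does not meet $(-\infty,0]$.

The second part is a determinant condition of the kind introduced in [6], imposed on the matrices $(1-t)W_n+tD_n$ for $0<t\le1$.

**Theorem 1.** *Assume (N) and (S). Then for $n\ge C\alpha$,*
$$K_n(\alpha,\varepsilon)\le C\alpha^{\pi/(4(\pi-\beta))}\log(\alpha/\varepsilon).$$

**Proof.** By Lemma 1, $\Sigma$ lies within distance $L$ of the sector $|\arg\lambda|\le\beta$. The set $|\arg(\lambda+x_0)|>\beta$ is at distance at least $x_0\sin\beta$ from that sector. By (S) we can thus fix $x_0$ and $\eta\le1$ so that the set $U$ of Lemma 3, with $\varphi=\beta$, is at distance at least $\eta$ from $\Sigma$.

Put $a=1/(2\alpha\sum_l v_l)$. For $\operatorname{Re}\xi\ge a$, the set $\Lambda(\xi)$ lies in a disc $|\lambda|\le R-1$ with $R=C\sqrt\alpha$. So if $\lambda\in U$ or $|\lambda|\ge R$, Lemma 2 applies to every $\xi$ with $\operatorname{Re}\xi\ge a$.

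Integrating $e^{s\xi}(\xi+D(\lambda))^{-1}$ around the region $\{\operatorname{Re}\xi\le a,\ |\xi|\le\|D(\lambda)\|+1\}$ gives
$$\|e^{-sD(\lambda)}\|\le C\alpha^2e^{as},\qquad s\ge0 .$$
Consequently
$$A(\lambda)^{-1}=\int_0^\infty e^{-s}\bigotimes_{l=1}^de^{-s\alpha v_lD(\lambda)}\,ds$$
has norm at most $C\alpha^{2d}$. Now apply (6) and Lemma 3. $\square$

For the lower bound we place wave packets along a face of the grid. Number the directions so that $v_1$ is the smallest speed, and put
$$\sigma=\frac1{\alpha v_1},\qquad T_\alpha=\Big\{\sigma+iy:\ |y|\le\frac{v_2+\dots+v_d}{v_1}\max g\Big\}.$$

**Lemma 4.** *Let $E$ be a finite union of nonconstant compact curves in $\bigcup_{\xi\in T_\alpha}\Lambda(\xi)$. If $ku_E(0)<\log(1/\varepsilon)$, then $K_n(\alpha,\varepsilon)>k$ for all sufficiently large $n$.*

**Proof.** By the Bernstein–Walsh inequality, $\max_E|p|\ge e^{-ku_E(0)}>\varepsilon$ for all $p$ of degree at most $k$ with $p(0)=1$. Pass to a sufficiently dense finite subset of $E$ and apply the minimax theorem, as is done for normal matrices in [5]. After a small change of the weights, we obtain distinct points $z_1,\dots,z_s\in E\setminus\{1\}$, $s>k$, and weights $w_i>0$ with sum one, such that
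$$\min_p\sum_i w_i|p(z_i)|^2>\varepsilon^2. \tag{7}$$

Fix $i$. Then $z_i\in\Lambda(\xi)$, where $\operatorname{Re}\xi=\sigma$ and $\operatorname{Im}\xi=\sum_{l\ge2}(v_l/v_1)g(\tau_l)$ for some real $\tau_l$. Let $x$ be a corresponding eigenvector, and put $y=(\xi+H)^{-1}\Gamma^*Bx\in\ell^2(\mathbb Z)$. Then $\Gamma y=(z_i-1)x\neq0$, and so
$$(\xi+H+\Gamma^*B\Gamma)y=z_i(\xi+H)y .$$

Truncate $y$ to $|j|<n/2$ and regard it as an element of $\mathbb C^n$ by the extension rule. In each direction $l\ge2$, take the plane wave of frequency $\tau_l$ restricted to an interval of length $\lfloor n/(s+2)\rfloor$ away from the boundary. Let $Y_i$ be the normalized tensor product of these $d$ vectors. Then $(A-z_iM)Y_i\to0$ as $n\to\infty$, and hence $(P-z_i)Y_i\to0$. Using disjoint intervals for different $i$ makes the $Y_i$ orthonormal.

Let $r=\sum_i\sqrt{w_i}\,Y_i$. Since $\|P\|$ is bounded in $n$, the Gram matrix of $r,Pr,\dots,P^kr$ tends to the positive definite matrix of the quadratic form in (7). Therefore $\min_p\|p(P)r\|>\varepsilon$ for large $n$. $\square$

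We shall use the Carleman–Tsuji estimate [17, Theorem III.67] in the following form. Let $v$ be continuous and subharmonic in the plane. Suppose that for $x_1\le x\le x_2$ the circle $|\lambda|=x$ contains a point where $v\le0$, and that each of its arcs on which $v>0$ has angle at most $\vartheta(x)$. Then, with an absolute constant $C$,
$$\max_{|\lambda|\le x_1/2}v^+\le C\exp\Big(-\pi\int_{x_1}^{x_2}\frac{dx}{x\vartheta(x)}\Big)\max_{|\lambda|=2x_2}v^+ . \tag{8}$$

**Theorem 2.** *Assume (N), and let $d\ge3$ or $v_1\ne v_2$. Then for each $\alpha\ge\alpha_0$, each $\varepsilon$ and all sufficiently large $n$,*
$$K_n(\alpha,\varepsilon)\ge\begin{cases}c\,\alpha^{\pi/(2\Psi)}\log(1/\varepsilon),&\Psi>0,\\ \exp(c\alpha^{1/3})\log(1/\varepsilon),&\Psi=0.\end{cases}$$

**Proof.** We have $v_2+\dots+v_d>v_1$. So for small $\delta$, the straight side of each region
$$\Delta_j=\{\operatorname{Re}\xi\ge\sigma,\ |\xi-\xi_j|\le\delta\}$$
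lies in $T_\alpha$. Let $E$ be the union of the images of these sides under the maps $\lambda_j$. By Lemma 4, it suffices to bound $u_E(0)$ from above. Write $\mu(x)=\max_{|\lambda|\le x}u_E(\lambda)$.

On the circular side of $\Delta_j$ we have $|\lambda_j|\le L_1$ for a constant $L_1$. Each curve of $E$ therefore joins the disc $|\lambda|\le L_1$ to a point of modulus at least $c\sqrt\alpha$. Thus $E$ has capacity at least $c\sqrt\alpha$. It also lies in $|\lambda|\le C\sqrt\alpha$, so $\mu(\sqrt\alpha)\le C$. Applying (8) to $u_E$ with $\vartheta=2\pi$ gives
$$\mu(L_1)\le\tfrac12\mu(L_2) \tag{9}$$
for any sufficiently large constant $L_2$.

The subharmonic function $u_E\circ\lambda_j$ is at most $\mu(L_1)$ on $\partial\Delta_j$. Hence $v=u_E-\mu(L_1)$ is nonpositive on $\lambda_j(\Delta_j)$.

We next show that $\lambda_j(\Delta_j)$ fills most of $Q_j$. By (4), $\zeta_j(\Delta_j)$ consists of the points $\zeta\in Q_j$ with $|\zeta|\ge C_1$ and $\sin2\phi\ge C_2|\zeta|^2/\alpha$. Here $\phi$ is the angle between $\zeta$ and the nearer edge of $Q_j$, and $C_1,C_2$ are constants depending on $j$. Since $|\lambda_j-\zeta_j|\le L$, Rouché's theorem shows that $\lambda_j(\Delta_j)$ contains the center of every closed disc of radius $2L$ in $\zeta_j(\Delta_j)$. It therefore contains every $\lambda\in Q_j$ with $x=|\lambda|\ge L_2$ whose angle to both edges is at least
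$$\rho(x)=C\,(1/x+x^2/\alpha).$$

Choose $L_2$ large and $c$ small, so that $\rho(x)<\pi/4$ for $L_2\le x\le c\sqrt\alpha$. On these circles (8) applies to $v$ with $\vartheta=\Psi+2\rho$. Using (9), we get
$$u_E(0)\le\mu(L_1)\le\mu(L_2)-\mu(L_1)\le C\exp\Big(-\pi\int_{2L_2}^{c\sqrt\alpha}\frac{dx}{x(\Psi+2\rho(x))}\Big). \tag{10}$$
If $\Psi>0$, the right side is at most $C\alpha^{-\pi/(2\Psi)}$, because the integral of $\rho(x)/x$ over this range is bounded. If $\Psi=0$, we use $x\rho(x)\le C$ for $x\le\alpha^{1/3}$, and the right side is at most $\exp(-c\alpha^{1/3})$. $\square$

Since $\Psi\le3\pi/2$, no closure covered by Theorem 2 gives an exponent below $1/3$.

**Corollary 1.** *Assume (N), (S) and $\beta\le3\pi/4$, and let $d\ge3$ or $v_1\neq v_2$. Then (2) holds with $\gamma=\pi/(4(\pi-\beta))$.*

**Proof.** The gap containing the negative axis has opening $2(\pi-\beta)\ge\pi/2$. It is bordered by two sectors of opening $\pi/2$, so any other gap has opening at most $2\beta-\pi\le\pi/2$. Thus $\Psi=2(\pi-\beta)$, and Theorems 1 and 2 give the same exponent. $\square$

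We remark that the conditions on $B$ hold whenever $x^*Bx\ne0$ and $|\arg x^*Bx|\le\pi/4$ for all $x\neq0$. For any stencil this is achieved by adding a large multiple of the identity to the closure. Indeed, (5) then gives $\beta\le3\pi/4$. Moreover $GBx=(\lambda-1)x$ implies
$$(\lambda-1)\overline{x^*Bx}=(Bx)^*G(Bx).$$
The right side has nonnegative real part for $\operatorname{Re}\xi>0$, so $\Sigma$ lies in the sector $|\arg(\lambda-1)|\le3\pi/4$.

## §4 A Product of Semicirculant Preconditioners.

Let $d=2$. The semicirculant matrices
$$A_1=I+\alpha(v_1D_n\otimes I+v_2I\otimes W_n),\qquad A_2=I+\alpha(v_1W_n\otimes I+v_2I\otimes D_n)$$
keep the true boundary rows in one direction, as in [9]. Systems with either matrix are solved in $O(N\log N)$ operations by fast Fourier transforms and banded elimination. We take $A_1M^{-1}A_2$ as preconditioner, so that
$$\widehat P=A_2^{-1}MA_1^{-1}A .$$

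Combining two half-plane inverses is an idea from the theory of quarter-plane Toeplitz operators, see Strang [15]. Our point is that the remaining corner effect has very low numerical rank even for large $\alpha$. We identify it with a low-rank update of a matrix function, in the sense of [1].

Call the closure *energy stable* if $\operatorname{Re}\langle D_nu,u\rangle\ge0$ in an inner product whose norm is equivalent to the Euclidean norm uniformly in $n$.

**Theorem 3.** *Let $d=2$, let the zeros of $g'$ be simple, and let the closure be energy stable. If $n\ge C\alpha\log\alpha$, then GMRES applied to $\widehat P$ reduces every residual by the factor $\varepsilon$ within $C(\log^2\alpha+\log(1/\varepsilon))$ iterations.*

**Proof.** Put $a=1/(\alpha v_2)$. We first approximate $G_n$ by a rational function on the half-plane $\operatorname{Re}\xi\ge a$.

For a small fixed $\kappa>0$, the function $z(\theta)=ig(\theta-i\kappa g'(\theta))$ satisfies $\operatorname{Re}z(\theta)\ge\kappa g'(\theta)^2/2$ for real $\theta$. The same holds for every smaller $\kappa$, so we may deform the contour in (3) to obtain
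$$G(\xi)=\int_0^{2\pi}\frac{F(\theta)\,d\theta}{\xi+z(\theta)},$$
with a fixed entire matrix function $F$. Since $|z'(\theta)|\le C|g'(\theta)|$, we have $\operatorname{Re}z\ge-a/2$ in the complex disc of radius $\ell(\theta)=c(|g'(\theta)|+\sqrt a)$ about any real $\theta$. The integrand is holomorphic and $O(\alpha)$ there.

As the zeros of $g'$ are simple, $[0,2\pi]$ splits into $O(\log\alpha)$ intervals, each no longer than the value of $\ell$ at its midpoint. Gauss quadrature with $s$ nodes on each interval has total error $O(\alpha4^{-s})$. Also, the integrand of (3) is holomorphic and $O(\alpha)$ for $|\operatorname{Im}\theta|\le c/\alpha$, which gives $\|G_n-G\|\le C\alpha e^{-cn/\alpha}$. With $s$ a large multiple of $\log\alpha$, we conclude that
$$\Big\|G_n(\xi)-\sum_{\nu}\frac{F_\nu}{\xi+z_\nu}\Big\|\le\alpha^{-11}\qquad(\operatorname{Re}\xi\ge a), \tag{11}$$
where $\operatorname{Re}z_\nu\ge0$ and the sum has $O(\log^2\alpha)$ terms.

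Let $\Gamma_2=I\otimes\Gamma$, $B_2=I\otimes B$, $X=a+(v_1/v_2)D_n$ and $X_0=a+(v_1/v_2)W_n$. Diagonalizing $W_n$ in the second direction shows that
$$\alpha v_2\,\Gamma_2(A_1^{-1}-M^{-1})\Gamma_2^*=G_n(X)-G_n(X_0), \tag{12}$$
where each entry of $G_n$ is evaluated as a matrix function. By energy stability and von Neumann's inequality for the half-plane, we may substitute $X$ or $X_0$ in (11) at the cost of a constant factor. Each difference $(X+z_\nu)^{-1}-(X_0+z_\nu)^{-1}$ has rank at most $2m$. Hence (12) is within $C\alpha^{-11}$ of a matrix of rank $q=O(\log^2\alpha)$.

Since $A-A_1=A_2-M=\alpha v_2\Gamma_2^*B_2\Gamma_2$, we have
$$\widehat P=I+Y\Gamma_2,\qquad Y=\alpha v_2A_2^{-1}M(A_1^{-1}-M^{-1})\Gamma_2^*B_2 .$$
Put $Z=I+\Gamma_2Y$. Then $\Gamma_2\widehat P=Z\Gamma_2$ and
$$Z-I=\big(I-\alpha v_2\Gamma_2A_2^{-1}\Gamma_2^*B_2\big)\big(G_n(X)-G_n(X_0)\big)B_2 .$$
By energy stability, $A,A_1,A_2,M$ have bounded inverses, and their norms are $O(\alpha)$. As $\Gamma_2\Gamma_2^*=I$, the norms of $Y$, $Z$ and $Z^{-1}=\Gamma_2\widehat P^{-1}\Gamma_2^*$ are $O(\alpha^2)$. The singular values $s_j$ of $Z-I$, in decreasing order, satisfy $s_j\le C\alpha^{-10}$ for $j>q$.

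By Moret's bound [11], $k$ steps of GMRES for $Z$ multiply the residual norm by at most $\|Z^{-1}\|^ks_1\cdots s_k$. For $k\ge2q$ this is at most $(C\alpha^{-2})^k\le\alpha^{-k}$. Given $r$, let $p$ be the GMRES polynomial for $Z$ and $\Gamma_2r$. Then
$$\|(I-\widehat P)p(\widehat P)r\|=\|Yp(Z)\Gamma_2r\|\le C\alpha^{2-k}\|r\| .$$
The polynomial $(1-\lambda)p(\lambda)$ has degree at most $k+1$ and equals one at zero. This proves the theorem. $\square$

## §5 Applications.

**Problem 1.**

We first take $D_n=H_n$, so that $A$ is a multilevel Toeplitz matrix of skew-Hermitian type. In one dimension $P-I$ has rank at most $2m$, and at most $2m+1$ iterations are needed for any $\alpha$. In two dimensions the same preconditioners can be far worse than none.

**Theorem 4.** *Let $d=2$, $v_1\ne v_2$, $m=3$, $(a_1,a_2,a_3)=(102,9,20)$ and $D_n=H_n$. Without preconditioning, GMRES needs at most $C\alpha\log(1/\varepsilon)$ iterations. However, for each $\alpha\ge\alpha_0$, each $\varepsilon$ and all sufficiently large $n$,*
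$$K_n(\alpha,\varepsilon)\ge\exp(c\alpha^{1/3})\log(1/\varepsilon).$$

**Proof.** The matrix $A$ is normal, with eigenvalues on a segment $1+i[-C\alpha,C\alpha]$. Chebyshev polynomials give the first statement.

With $x=\cos\theta$ we find
$$g=(160x^2+36x+164)\sin\theta,\qquad g'=12(5x-3)(4x+1)(2x+1).$$
On $(0,\pi)$ there are nondegenerate maxima at $x=\frac35$ and $x=-\frac12$, and a nondegenerate minimum at $x=-\frac14$. Their values $194.56$, $93\sqrt3$ and $165\sqrt{15}/4$ are distinct and positive. The other critical points are their negatives. Further,
$$e(\theta)^*Be(\theta)=-\sum_k|k|a_ke^{ik\theta}=-12i\,(40x^2+6x+7)\sin\theta,$$
which is nonzero with argument $-\pi/2$ on $(0,\pi)$. Thus (N) holds.

By (5), these maxima give the fourth quadrant and this minimum gives the third. The conjugate sectors are the other two quadrants. Hence $\Psi=0$, and Theorem 2 applies. $\square$

Theorem 3 also applies to this example, because $H_n$ is skew-symmetric.

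**Problem 2.**

We now take the scheme of [2]: the trapezoidal rule in time, centered differences in space, and a one-sided difference at the outflow boundary. Here $m=2$, $g(\theta)=2\sin\theta$, and
$$D_n=\begin{bmatrix}0&1&&&\\-1&0&1&&\\&\ddots&\ddots&\ddots&\\&&-1&0&1\\&&&-2&2\end{bmatrix}. \tag{13}$$
For $d=2$ and $v_1=v_2=\frac14$, the matrix $4A$ is the matrix $A_N$ of [2], and $4M$ is its $C_N$ or $S_N$.

**Theorem 5.** *For the scheme (13), the bounds (2) hold with*
$$\gamma=\begin{cases}\dfrac{\pi}{4(\pi-\arctan\frac12)},& d=2\text{ and }v_1=v_2,\\[3mm] \dfrac{\pi}{4(\pi-\arctan2)},&\text{otherwise.}\end{cases}$$

**Proof.** The only nonzero rows of $B$ are given by
$$(Bu)_1=u_0,\qquad(Bu)_0=2u_0-u_{-1}-u_1 .$$
Hence $e(\theta)^*Be(\theta)=2-e^{i\theta}$, and (N) holds with $\theta_{1,2}=\pm\pi/2$. We have $J=[-2i,2i]$, $\xi_1=-2i$ and
$$\zeta_1(\xi)=\frac{1+2i}{2\sqrt{i(\xi+2i)}},\qquad \zeta_2(\xi)=\overline{\zeta_1(\bar\xi)} . \tag{14}$$
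Put $\beta_0=\arctan\frac12$. For $\operatorname{Re}\xi>0$,
$$\arg\zeta_1(\xi)=\arctan\tfrac13-\tfrac12\arg(\xi+2i)\ \in\ (-\beta_0,\ \arctan2). \tag{15}$$
Thus $\beta=\arctan2$.

To verify (S), let $\operatorname{Re}\xi>0$ and write $\xi=1/r-r$ with $|r|<1$. Then $\operatorname{Re}r>0$. The $(j,k)$ entry of $(\xi+H)^{-1}$ is $r/(1+r^2)$ times $r^{j-k}$ for $j\ge k$, and $r/(1+r^2)$ times $(-r)^{k-j}$ for $j\le k$. Therefore
$$\det(I+tBG)=\det\left(I+\frac{tr}{1+r^2}\begin{bmatrix}-r&1\\-(1+r)^2&2\end{bmatrix}\right)=\frac{1+2tr+(1-t+t^2)r^2}{1+r^2}.$$
If $\lambda\in\Sigma\setminus\{1\}$, the numerator vanishes for $t=1/(1-\lambda)$ and some $r$ with $|r|\le1$, $\operatorname{Re}r\ge0$. For $\lambda\le0$ it is a quadratic in $r$ with positive coefficients, so its roots have negative real parts. This proves (S), and Corollary 1 gives the second case of the theorem.

Now let $d=2$ and $v_1=v_2$. Then $T_\alpha=\sigma+J$ reaches only one side of each $\xi_j$, and this changes the exponent.

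*Lower bound.* Let $E$ consist of the two curves $\lambda_j(\xi)$ with $\xi\in T_\alpha$, $|\xi-\xi_j|\le\delta$. On the first, $\xi+2i=\sigma+iy$ with $y\ge0$, and (15) gives
$$0\le\arg\zeta_1+\beta_0\le C|\zeta_1|^2/\alpha.$$
The second curve is its conjugate. By Lemma 1(b), each circle $|\lambda|=x$ with $C\le x\le c\sqrt\alpha$ meets $E$ within the angle $\rho(x)$ of each of the rays $\arg\lambda=\pm\beta_0$.

As in Theorem 2, $u_E\le C$ for $|\lambda|\le\sqrt\alpha$. Apply (8) to $u_E$ with $\vartheta=2(\pi-\beta_0)+2\rho$, and evaluate the integral as in (10). This gives $u_E(0)\le C\alpha^{-\gamma}$, and Lemma 4 yields the lower bound.

*Upper bound.* We apply Lemma 3 with $\varphi=\beta_0$. The proof of Theorem 1 supplies the resolvent bound near $(-\infty,0]$ and for $|\lambda|\ge C\sqrt\alpha$. It remains to treat $|\arg(\lambda+x_0)|>\beta_0$ for a large constant $x_0$. Since $P$ is real, we may assume $\operatorname{Im}\lambda\ge0$. Then $\lambda$ is at distance more than $x_0/\sqrt5>L+1$ from the half-plane
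$$\mathcal H=\{\zeta:\ \operatorname{Re}\zeta\ge2\operatorname{Im}\zeta\}.$$
By (14), $\mathcal H$ contains all values of $\zeta_2$. It also contains the closed sector $|\arg\zeta|\le\beta_0$, including $0$. Put
$$\mathcal N=\{\operatorname{dist}(\xi,J)\le\sigma/8\},\qquad \mathcal Z=\{\xi\notin J:\ |\xi+2i|\le\delta,\ |\zeta_1(\xi)-\lambda|\le L+1\},$$
and $\mathcal T=\mathcal N\cup\mathcal Z$. By Lemmas 1 and 2,
$$\|(\xi+D(\lambda))^{-1}\|\le C\alpha^2 \tag{16}$$
outside $\mathcal T$, and by continuity on $\partial\mathcal T$. For large $x_0$, this boundary lies in the union of $\partial\mathcal N$ and the image of the circle $|\zeta-\lambda|=L+1$ under $\zeta\mapsto-2i-i(1+2i)^2/(4\zeta^2)$. It thus has bounded length.

We claim that $\mathcal T$ and $\sigma-\mathcal T$ are disjoint. The sets $\mathcal N$ and $\sigma-\mathcal N$ are separated by their real parts, and $\mathcal Z$ and $\sigma-\mathcal Z$ by their imaginary parts. If $\xi\in\sigma-\mathcal N$, then
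$$-\arctan\tfrac17\le\arg(\xi+2i)<\pi/2 .$$
Since $\arctan\frac13+\arctan\frac17=\beta_0$, formula (15) gives $|\arg\zeta_1(\xi)|\le\beta_0$. Hence $\zeta_1(\xi)\in\mathcal H$ and $\xi\notin\mathcal Z$. By reflection, $\mathcal N$ and $\sigma-\mathcal Z$ are disjoint too. This proves the claim.

It follows that $(\sigma-\xi+D(\lambda))^{-1}$ is holomorphic and $O(\alpha^2)$ on $\mathcal T$, while the spectrum of $-D(\lambda)$ lies inside $\mathcal T$. Cauchy's formula gives
$$A(\lambda)^{-1}=\frac{\sigma}{2\pi i}\int_{\partial\mathcal T}(\xi+D(\lambda))^{-1}\otimes(\sigma-\xi+D(\lambda))^{-1}\,d\xi .$$
By (16) its norm is $O(\alpha^3)$. Now (6) and Lemma 3 complete the proof. $\square$

The closure in (13) is energy stable, since $\operatorname{Re}\langle D_nu,u\rangle=|u_n|^2$ in the inner product with weights $1,\dots,1,\frac12$. So for $d=2$, Theorem 3 replaces either power of $\alpha$ by $\log^2\alpha$.

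For equal speeds in two dimensions, a tenfold increase of $\alpha$ multiplies $\alpha^\gamma$ by $1.96\ldots$. Table 1 compares this with the counts published in [2, Tables 3–5] for $n=128$ and $\varepsilon=10^{-7}$.

| $\alpha$ | skew-circulant | circulant | $5\alpha^{\gamma}$ |
|---|---|---|---|
| 1 | 5 | 5 | 5.0 |
| 10 | 11 | 10 | 9.8 |
| 100 | 23 | 21 | 19.3 |

Table 1. Iteration Counts from [2] and the Growth Given by Theorem 5

The comparison is only an illustration, and the factor $5$ is fitted to the first row. Those runs used CGS with a particular right-hand side on a moderate grid, whereas Theorem 5 concerns worst-case GMRES on fine grids. Our upper bounds do not cover CGS, or Courant numbers large compared with $n$.
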